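\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\done}{\hfill$\blacksquare$}
\allowdisplaybreaks

\title{Minimax Rates for Sparse Instantaneous Coefficients\\ in High-Dimensional Diffusion Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how accurately the instantaneous coefficient of a high-dimensional diffusion regression can be estimated.
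As in the model of Kim, Oh, and Shin, the coefficient is an It\^o process whose value, drift, and volatility lie in an $\ell_\delta$-ball of size $s$, where $0\le\delta<1$.
We have $n$ observations of $p\ge n$ covariates, with bounded characteristics, a uniformly nonsingular covariance matrix, and $s\log n=o((n/\log p)^{1/4})$.
At a fixed time, the minimax risk in $\ell_r^r$ loss, $r=1,2$, has order $s(\log p/n)^{(r-\delta)/(4-\delta)}$.
This improves the known exponent for every $\delta>0$.
Averaged over time, the minimax squared error has order $sn^{-1/2}+s(\log p/n)^{(2-\delta)/(3-\delta)}$.
Thus, for polynomially large $p$, a weakly sparse coefficient with unknown and moving support can be estimated at the rate for $s$ known covariates.
The time-averaged $\ell_1$ risk has order $sn^{-1/4}+s(\log p/n)^{(1-\delta)/(3-\delta)}$.
It changes regime at $\delta=1/3$, where our bounds differ by $\log n$.
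This last result also requires a H\"older covariance matrix with a sufficiently sparse inverse, and slowly growing $\log p$ and sparsity levels.
The lower bounds come from explicit coefficient processes, and the upper bounds from a mirror descent recursion.
\end{abstract}

\section{Introduction}\label{sec1}

Sparsity makes it possible to estimate a regression with more covariates than observations.
For a constant coefficient, the limits of this idea are well understood.
Suppose that $\sum_{j\le p}|\beta_j|^\delta\le s$ and that $p$ is large.
Then the best squared error from $n$ observations has order $s(\log p/n)^{1-\delta/2}$, and the LASSO and the Dantzig selector attain it under standard design conditions \citep{ye,rwy11}.

In high-frequency finance, however, coefficients move over time, and they are usually estimated on short windows \citep{mykland,akx}.
\citet{kos} combined this approach with sparsity.
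They modeled the coefficient as a sparse It\^o process and applied the Dantzig selector to windows of $n^{1/2}$ observations, as the first step of their TED procedure.
Up to powers of $s$ and $\log p$, their Theorem 1 bounds the $\ell_1$ error by $n^{-(1-\delta)/4}$ and implies the bound $n^{-(2-\delta)/4}$ for the squared $\ell_2$ error.
These are the constant-coefficient rates for a sample of size $n^{1/2}$, and they describe the estimator as near-optimal.
\citet{shin23} obtained the same exponents under heavy tails, and \citet{shin24} treated microstructure noise.
More recently, \citet{kolokolov} studied penalized splines when the active set is fixed, and \citet{zhu} gave upper and lower bounds for screening the instantaneous support under H\"older conditions.
The closest minimax theory for estimation is that of \citet{klopp}, which concerns a fixed small set of smooth deterministic coefficient functions.
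To our knowledge, the exponents of \citet{kos} have been neither improved nor shown to be optimal for weakly sparse It\^o coefficients.

In this paper, we find the minimax rates at a fixed time and on average over time.
Table \ref{tab} lists the exponents, and Theorems \ref{thm1}--\ref{thm3} give the dependence on $s$ and $\log p$.
There are three conclusions.
First, the $\ell_1$ exponent of \citet{kos} can be improved whenever $\delta>0$, including in their uniform, high-probability sense.
Second, if $\log p\le n^{(1-\delta)/(4-2\delta)}$ and $s$ is not too large, the time-averaged squared risk has order $s/\sqrt n$, which depends on neither $p$ nor $\delta$.
Third, under additional conditions on the covariance matrix, the time-averaged $\ell_1$ risk is free of $p$ and $\delta$ for $\delta<1/3$ and depends on both beyond that point.
All the lower bounds hold inside the model of \citet{kos}.

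\begin{table}[ht]
\centering
\caption{Exponent $\alpha$ in the rate $n^{-\alpha+o(1)}$ when $p\ge n$, and $\log p$ and the sparsity levels are $n^{o(1)}$. The upper bound for the starred entry needs Assumption \ref{as2} with $q<4(1-\delta)/(3-\delta)$.}\label{tab}
\medskip
\begin{tabular}{lcc}
\toprule
 & $\ell_1$ error & squared $\ell_2$ error\\
\midrule
Known upper bounds & $(1-\delta)/4$ & $(2-\delta)/4$\\
Minimax, fixed time & $(1-\delta)/(4-\delta)$ & $(2-\delta)/(4-\delta)$\\
Minimax, time average & $\min\{1/4,\,(1-\delta)/(3-\delta)\}^{*}$ & $1/2$\\
\bottomrule
\end{tabular}
\end{table}

The gains come from the interaction between sparsity and the It\^o structure.
A martingale cannot lower its expected $\ell_1$ norm, and a sparse drift can lower it only slowly.
Since the norm stays of order $s$, little of the total volatility can be spent on coordinates near zero.
We exploit this with a recursion whose step size in each coordinate depends on the size of that coordinate.
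We call it TrAcking by Mirror dEscent (TAME).

The components of TAME are known.
They are mirror descent \citep{ny}, potentials that interpolate between multiplicative and additive updates \citep{kivinen,ghai}, step sizes that increase with the coefficient \citep{duttweiler}, and online $\ell_1$ penalization and restarts \citep{anw,steinhardt}.
In fixed dimension, the rate $n^{-1/2}$ for tracking a random walk is classical \citep{widrow}.
Standard tracking bounds for mirror descent \citep{herbster,hall} involve the length of the target's path, which here can be as large as $s\sqrt n$.
Our main inequality, Lemma \ref{lem2}, involves only its endpoint and its drift in place of that length.

Section \ref{sec2} describes the model.
Section \ref{sec3} defines the estimators and states the results, Section \ref{sec4} constructs the least favorable coefficient processes, and Section \ref{sec5} concludes.
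All proofs are in the Appendix.

\section{The model set-up}\label{sec2}

On a probability space with filtration $(\FF_t)_{0\le t\le1}$, we consider the model of \citet{kos}:
\begin{equation}\label{model}
dY_t=\beta_t^\top dX_t+\nu_t\,dW_t,\qquad
dX_t=\mu_t\,dt+\sigma_t\,dB_t,\qquad
d\beta_t=\mu_{\beta,t}\,dt+\nu_{\beta,t}\,dW^\beta_t .
\end{equation}
Here $X_t,\beta_t\in\mathbb R^p$, all integrands are predictable, and $(B,W)$ is a $(p+1)$-dimensional standard Brownian motion.
The $p$-dimensional Brownian motion $W^\beta$ may depend on $(B,W)$ in any way.
Put $\Sigma_t=\sigma_t\sigma_t^\top$ and $\Sigma_{\beta,t}=\nu_{\beta,t}\nu_{\beta,t}^\top$.
The data are the rescaled increments
\[
x_i=\sqrt n\,(X_{i/n}-X_{(i-1)/n}),\qquad y_i=\sqrt n\,(Y_{i/n}-Y_{(i-1)/n}),\qquad i=1,\dots,n .
\]

For a fixed $\delta\in[0,1)$ and an integer $s\ge1$, the sparsity condition is
\begin{equation}\label{sparse}
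\sum_{j=1}^p|\beta_{jt}|^\delta\le s,\qquad
\sum_{j=1}^p|\mu_{\beta,jt}|^\delta\le s,\qquad
\sum_{j=1}^p\Sigma_{\beta,jjt}^{\delta/2}\le s\qquad\text{for all $t$, a.s.,}
\end{equation}
with $0^0=0$.
The case $\delta=0$ is exact sparsity.
The set of large coordinates is allowed to change over time.

For a class $\PP$ of models and $r\in\{1,2\}$, the fixed-time and time-averaged minimax risks are
\[
R_{r,t}(\PP)=\inf_{\hat\beta}\sup_{\PP}\E\|\hat\beta_t-\beta_t\|_r^r,\qquad
\bar R_r(\PP)=\inf_{\hat\beta}\sup_{\PP}\E\int_0^1\|\hat\beta_t-\beta_t\|_r^r\,dt .
\]
The infima are over all estimators based on the whole sample.

\section{Optimal estimation of the instantaneous coefficient}\label{sec3}

\subsection{Estimation procedure}

Throughout, $p\ge n$ and $s$ may depend on $n$, and $e_j$ is the $j$th unit vector.
We set
\[
L=\log p,\qquad \kappa_n=(L/n)^{1/(4-\delta)},\qquad a_n=(L/n)^{1/(3-\delta)} .
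\]
Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\delta$ and on the constants $M$ and $q$ in the assumptions below.

Choose a penalty level $\lambda>0$, step parameters $\eta>0$ and $\gamma\ge0$, and a center $b^\circ$ in
\[
\BB=\{b\in\mathbb R^p:\|b\|_1\le Ms,\ \|b\|_\infty\le M\}.
\]
With $\rho=1/(np)$, the step size at distance $z$ from the center is
\[
w(z)=\left\{\frac1{\eta(|z|+\rho)}+\frac{\gamma}{(|z|+\rho)^\delta}\right\}^{-1}.
\]
Let $\phi''=1/w$ with $\phi(0)=\phi'(0)=0$, and define
\[
\Phi(b)=\sum_{j=1}^p\phi(b_j-b_j^\circ),\qquad D(b',b)=\Phi(b')-\Phi(b)-\nabla\Phi(b)^\top(b'-b).
\]
TAME starts at an index $i_0$ from the vector $b_{i_0}=b^\circ$ and computes
\begin{equation}\label{tame}
g_i=x_i(x_i^\top b_{i-1}-y_i)+\lambda\,\mathrm{sign}(b_{i-1}),\qquad
b_i=\arg\min_{b\in\BB}\{g_i^\top b+D(b,b_{i-1})\}.
\end{equation}
Its estimate is $\hat\beta_t=b_{i-1}$ for $(i-1)/n<t\le i/n$.
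The minimization separates across coordinates except for one Lagrange multiplier, and no $p\times p$ matrix is formed.

For a fixed time, we use \emph{restarted TAME}.
Cut the sample into blocks of $k$ increments, and let $h=k/n$ and $\bar b_0=0$.
On the $l$th block, run TAME with center $\bar b_{l-1}$, and let $\bar b_l$ be the time average of $\hat\beta_t$ over that block.
The estimate of $\beta_t$ is $\bar b_{\lfloor t/h\rfloor}$.

\subsection{Asymptotic results}

The first two theorems use the following conditions, where $M\ge1$ is fixed.

\begin{assumption}\label{as1}~
\begin{itemize}
\item[(a)] Almost surely, for all $t$, the entries of $\mu_t$, $\Sigma_t$, $\nu_t$, $\beta_t$, $\mu_{\beta,t}$, and $\Sigma_{\beta,t}$ are at most $M$ in absolute value, and the smallest eigenvalue of $\Sigma_t$ is at least $1/M$.
\item[(b)] The sparsity condition \eqref{sparse} holds.
\end{itemize}
\end{assumption}

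Let $\PP_1$ be the class of models \eqref{model} that satisfy Assumption \ref{as1}.
Let $\PP_0\subset\PP_1$ consist of those in which $X=B$, $\nu_t=1$, $\beta$ is independent of $(B,W)$, and $\sum_j|\int_0^1\beta_{jt}dt|^\delta\le s$ a.s.

\begin{remark}
The class defined by condition (2.4) and Assumption 1(a)--(c),(e) of \citet{kos} lies between $\PP_0$ and $\PP_1$.
Hence the rates below are also the minimax rates for their class.
The class $\PP_1$ requires no continuity of $\Sigma_t$, no bound on its largest eigenvalue, and no sparsity of its inverse.
\end{remark}

In the tuning parameters below, $c_*$ is a small constant depending only on $M$ and $\delta$.

\begin{theorem}\label{thm1}
Suppose that $p\ge n$ and $s\kappa_n\log n\to0$.
For each fixed $t\in(0,1)$, $r\in\{1,2\}$, and large $n$,
\begin{equation}\label{res1}
c\,s\kappa_n^{r-\delta}\le R_{r,t}(\PP_0)\le R_{r,t}(\PP_1)\le C\,s\kappa_n^{r-\delta}.
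\end{equation}
Restarted TAME attains the upper bound with $\lambda=\kappa_n$, $\eta=c_*\lambda$, $\gamma=0$, and $k=\lceil L/\eta^2\rceil$.

If also $L\le n^{1/8}$, then for each $A\ge1$ there are an estimator $\beta^\dagger$ and a constant $C_A$ such that, for large $n$ and every model in $\PP_1$, with probability at least $1-p^{-A}$,
\begin{equation}\label{res1u}
\sup_{0\le t\le1}\|\beta^\dagger_t-\beta_t\|_1\le C_A\,L^{3/2}\,s\kappa_n^{1-\delta}.
\end{equation}
\end{theorem}

\begin{remark}
The bound \eqref{res1u} has the same form as the $\ell_1$ bound $Cs(s\sqrt L\,n^{-1/4})^{1-\delta}$ in Theorem 1 of \citet{kos}, and it has a better power of $n$ for every $\delta>0$.
It is optimal up to the factor $L^{3/2}$.
Indeed, projecting an estimator onto $\BB$ in $\ell_1$ at most doubles its error and caps the error at $2Ms$, so a bound that fails with probability at most $1/p$ yields a bound in expectation, to which \eqref{res1} applies.
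Their condition $s^2L=o(\sqrt n)$ implies $s\kappa_n\log n\to0$ when $\delta>0$.
When $\delta=0$, it does so up to a logarithmic factor.
\end{remark}

The worst case in Theorem \ref{thm1} can occur at any given time, but it cannot persist.
The next theorem quantifies this.

\begin{theorem}\label{thm2}
Suppose that $p\ge n$ and $sa_n\log n\to0$.
For large $n$,
\begin{equation}\label{res2}
c\,s(n^{-1/2}+a_n^{2-\delta})\le\bar R_2(\PP_0)\le\bar R_2(\PP_1)\le C\,s(n^{-1/2}+a_n^{2-\delta}).
\end{equation}
TAME attains the upper bound with $i_0=0$, $b^\circ=0$, $\lambda=a_n$, $\eta=c_*\lambda$, and $\gamma=\sqrt n$.
It satisfies the same bound for the prediction risk $\E\int_0^1(\hat\beta_t-\beta_t)^\top\Sigma_t(\hat\beta_t-\beta_t)\,dt$.
\end{theorem}

\begin{remark}
The first term in \eqref{res2} is the cost of following $s$ known coordinates, and the second is the cost of finding the coordinates as they change.
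A similar sum appears in sparse additive models \citep{rwy12}, where the support has to be found only once.
The first term dominates if $L\le n^{(1-\delta)/(4-2\delta)}$, and in particular if $p$ is polynomial in $n$.
For comparison, Theorem 1 of \citet{kos} gives the squared error bound $Cs^{3-\delta}L^{1-\delta/2}n^{-(2-\delta)/4}$.
\end{remark}

\subsection{Extension to the time-averaged $\ell_1$ loss}

Under the $\ell_1$ loss, the many small coordinates matter more, and errors in the large coordinates must not spill over into them.
We therefore debias TAME, in the manner of \citet{kos}, with the CLIME estimator of \citet{clime}.
This step uses their conditions on the covariance matrix.

\begin{assumption}\label{as2}
For a fixed $q\in[0,1)$ and some $s_\omega\ge1$, almost surely, for all $t$ and $t'$:
\begin{itemize}
\item[(a)] every entry of $\Sigma_t-\Sigma_{t'}$ is at most $M|t-t'|^{1/2}$ in absolute value;
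\item[(b)] every column $\omega$ of $\Omega_t=\Sigma_t^{-1}$ satisfies $\|\omega\|_1\le M$ and $\sum_j|\omega_j|^q\le s_\omega$.
\end{itemize}
\end{assumption}

Let $\PP_2$ be the class satisfying Assumptions \ref{as1} and \ref{as2}.
It contains $\PP_0$ and the class of \citet{kos}.
Algorithm \ref{alg} defines the estimator $\tilde\beta_t$, where $C_1$ is a large constant.
Its third step chooses a window for each coordinate by Lepski's method \citep{lepski}.

\begin{algorithm}[ht]
\caption{Debiased TAME.}\label{alg}
\textbf{Step 1} Compute $b_0,\dots,b_{n-1}$ by TAME, tuned as in Theorem \ref{thm2}.

\smallskip
\textbf{Step 2} Let $k_0=\lceil\sqrt n\rceil$ and $\tau=C_1\sqrt L\,n^{-1/4}$.
For $i>k_0$, put $\hat\Sigma_i=k_0^{-1}\sum_{l=i-k_0}^{i-1}x_lx_l^\top$.
Let the $j$th column of $\hat\Omega_i$ minimize $\|\omega\|_1$ subject to $\|\hat\Sigma_i\omega-e_j\|_\infty\le\tau$ and $\|\omega\|_1\le M$, and let it be $0$ if these constraints are infeasible.
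Set
\[
z_i=b_{i-1}+\hat\Omega_i^\top x_i(y_i-x_i^\top b_{i-1}).
\]

\textbf{Step 3} For $t<t_*=3a_n^{1-\delta}$, return $\tilde\beta_t=0$.
Otherwise, let $\GG$ be the set of powers of two in $[\sqrt n,\,na_n^{1-\delta}]$.
For $k\in\GG$, put $\theta_k=\sqrt{L/k}$, and let $U_{jk}(t)$ be the average of $z_{ij}$ over $\lfloor nt\rfloor-k<i\le\lfloor nt\rfloor$.
Set $\check\beta_{jt}=U_{jk}(t)$ for the largest $k\in\GG$ such that
\[
|U_{jk}(t)-U_{jk'}(t)|\le(2C_1+4)\theta_{k'}\quad\text{for all }k'\in\GG,\ k'\le k .
\]

\textbf{Step 4} If $\delta<1/3$, let $A_0=L^{-1/(1-3\delta)}$.
Refit each coordinate with $|\check\beta_{jt}|>A_0$ by replacing $\check\beta_{jt}$ with $U_{jk}(t)$, for the smallest $k\in\GG$ such that $k\ge\sqrt n\,|\check\beta_{jt}|^{-2/3}$.

\smallskip
\textbf{Step 5} Keep the $m=\lceil sa_n^{-\delta}\rceil$ entries of largest absolute value, clip them to $[-M,M]$, and set the others to $0$.
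Return the result as $\tilde\beta_t$.
\end{algorithm}

\begin{theorem}\label{thm3}
Suppose that $p\ge n$, that $s$, $s_\omega$, and $L$ are $n^{o(1)}$, and that $q<4(1-\delta)/(3-\delta)$.
If $\delta\ne1/3$, then for large $n$,
\begin{equation}\label{res3}
c\,s(n^{-1/4}+a_n^{1-\delta})\le\bar R_1(\PP_0)\le\bar R_1(\PP_2)\le C\,s(n^{-1/4}+a_n^{1-\delta}).
\end{equation}
If $\delta=1/3$, the same holds with an extra factor $\log n$ on the right.
Debiased TAME attains the upper bound.
\end{theorem}

\begin{remark}
The rate in \eqref{res3} is $sn^{-1/4}$ for $\delta<1/3$ and $s(L/n)^{(1-\delta)/(3-\delta)}$ for $\delta>1/3$.
The restriction on $q$ is used only for the upper bound.
It holds automatically if $\delta\le1/3$ or $q=0$.
For each $q<1$, it holds on an interval of $\delta$ that extends beyond $1/3$, so the change of regime is established for every $q$.
\end{remark}

\section{Least favorable coefficient processes}\label{sec4}

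In this section, we construct the three models in $\PP_0$ that give the lower bounds.
In each of them, $X=B$, $\nu_t=1$, and $W^\beta$ is independent of $(B,W)$.

\begin{example}[Known support]\label{ex1}
Let $\beta_{jt}=\sin W^\beta_{jt}$ for $j\le s$, and $\beta_{jt}=0$ otherwise.
The value, drift, and volatility are bounded by $1$ and supported on $s$ fixed coordinates, so the model is in $\PP_0$.
\end{example}

The other two examples hide the location of the signal.
Take $m$ disjoint \emph{groups} of coordinates, each of size $N=\lfloor p/m\rfloor$.
Take finitely many scalar processes $\xi_l$, called \emph{pieces}, and assign each to a group, in such a way that at any time at most one piece per group is nonzero.
At time $0$, draw a \emph{label} $J_l$ uniformly from the group of piece $l$, independently of the other labels and of all the Brownian motions.
Set
\begin{equation}\label{pieces}
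\beta_t=\sum_l\xi_l(t)\,e_{J_l}.
\end{equation}
We use $m=sK$ groups, arranged in $K$ \emph{batches} of $s$ groups.
The groups in a batch carry identical pieces, and the batches take turns moving.
Below, $a>0$ is small.

\begin{example}[A burst around time $t$]\label{ex2}
Let $K=\lfloor(2a)^{-\delta}\rfloor$, with $Ka^2\le\min(t,1-t)$.
Each group in batch $v\in\{1,\dots,K\}$ carries one piece, which starts at $0$.
During $[t-va^2,t-(v-1)a^2)$, the piece follows the increments of $W^\beta_1$ and stops if it reaches $\pm2a$.
During $[t+(v-1)a^2,t+va^2)$, it follows them again and stops if it is in $\{0,\pm2a\}$.
At all other times it is constant.

There is no drift, and at most $s$ coordinates have nonzero volatility at any time.
At most $sK$ coordinates are ever nonzero, each is bounded by $2a$, and $sK(2a)^\delta\le s$.
Thus the model is in $\PP_0$.
The second phase matters because the estimator may use data after time $t$.
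A martingale cannot return all the pieces to zero, but it returns each with a fixed positive probability.
\end{example}

\begin{example}[Steady turnover]\label{ex3}
Let $K=\lfloor a^{-\delta}\rfloor$.
Let $F$ rise with slope $1$ on $[0,a]$, equal $a$ on $[a,Ka]$, fall with slope $-1$ on $[Ka,(K+1)a]$, and vanish elsewhere.
Put $\xi(t)=F(t)-F(t-2Ka)$.
Each group in batch $v\in\{0,\dots,K-1\}$ carries the pieces $\xi(t-va-4lKa)$, $l=0,1,\dots$, whose supports lie in $[0,1]$.

Batch $v$ moves only during the intervals $[ia,(i+1)a)$ with $i\equiv v\pmod K$, so at most $s$ coordinates have nonzero drift at any time.
There is no volatility, $sKa^\delta\le s$, and $\int_0^1\beta_t\,dt=0$.
Thus the model is in $\PP_0$.
\end{example}

Lemma \ref{lem4} shows that a label cannot be identified when $n\int\xi_l^2$ is a small multiple of $L$.
In Example \ref{ex2}, a piece that returns to zero lives for a time of order at most $a^{2-\delta}$, which leads to $a\asymp\kappa_n$.
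In Example \ref{ex3}, a piece lives for a time of order $a^{1-\delta}$, which leads to $a\asymp a_n$.

\section{Conclusion}\label{sec5}

In this paper, we obtained matching upper and lower bounds for the instantaneous coefficient in the sparse diffusion regression model of \citet{kos}, for $p\ge n$ and under the growth conditions of Theorems \ref{thm1}--\ref{thm3}.
Treating each window as a constant-coefficient problem with $n^{1/2}$ observations gives the right power of $n$ under exact sparsity, but not under weak sparsity.
A sparse It\^o process can move its small coordinates only to a limited extent, and an estimator that adapts to the size of each coordinate benefits from this.

Several questions remain.
We have not determined the time-averaged $\ell_1$ risk when $q\ge4(1-\delta)/(3-\delta)$, nor its exact logarithmic factor at $\delta=1/3$.
Our tuning parameters depend on $s$, $\delta$, and $M$, and we have not studied data-driven choices or finite-sample performance.
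We have also not treated jumps, microstructure noise, or the integrated coefficient.

\appendix
\section{Proofs}

\subsection{Preliminaries}

Write $\E_i$ for expectation given $\FF_{i/n}$, $\int_i$ for the integral over $[(i-1)/n,i/n]$, and $|v|_t^2=v^\top\Sigma_tv$.
Under Assumption \ref{as1}, $\|v\|_2^2\le M|v|_t^2$, and
\[
\|\beta_t\|_1\le Ms,\qquad\|\mu_{\beta,t}\|_1\le Ms,\qquad\sum_j\Sigma_{\beta,jjt}^{1/2}\le Ms,\qquad \mathrm{tr}\,\Sigma_{\beta,t}\le Ms .
\]
In particular, $\beta_t\in\BB$.
For any $\lambda>0$, splitting the coordinates of the increment at level $\lambda$ gives
\begin{equation}\label{split}
\|\beta_t-\beta_{t'}\|_1\le\lambda^{-1}\|\beta_t-\beta_{t'}\|_2^2+2s\lambda^{1-\delta}.
\end{equation}
Together with the It\^o isometry, this yields
\begin{equation}\label{incr}
\E\|\beta_t-\beta_{t'}\|_2^2+\lambda\,\E\|\beta_t-\beta_{t'}\|_1\le Cs\,(|t-t'|+\lambda^{2-\delta}).
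\end{equation}
Next, if $\sum_j|\beta_j|^\delta\le s$, then for all $b\in\mathbb R^p$ and $\alpha>0$,
\begin{equation}\label{cone}
\lambda(\|b\|_1-\|\beta\|_1)\ge\lambda\|b-\beta\|_1-\alpha\|b-\beta\|_2^2-(2+1/\alpha)s\lambda^{2-\delta}.
\end{equation}
To see this, put $u=b-\beta$ and note that $|b_j|-|\beta_j|\ge|u_j|-2\min(|u_j|,|\beta_j|)$.
For the at most $s\lambda^{-\delta}$ coordinates with $|\beta_j|>\lambda$, use $2\lambda|u_j|\le\alpha u_j^2+\lambda^2/\alpha$.
The other $|\beta_j|$ sum to at most $s\lambda^{1-\delta}$.

For the potential $\Phi$, define
\[
\Gamma=\frac L\eta+\gamma,\qquad Q(b)=\sum_jw(b_j-b_j^\circ),\qquad V(b,g)=\frac12\sum_jw(b_j-b_j^\circ)\,g_j^2\exp(\eta|g_j|).
\]

\begin{lemma}\label{lem1}
For all $b,b',g\in\mathbb R^p$,
\[
|Q(b)-Q(b')|\le\eta\|b-b'\|_1,\qquad |g^\top(b'-b)|\le D(b',b)+V(b,g).
\]
For $b\in\BB$,
\[
Q(b)\le\eta(\|b-b^\circ\|_1+1/n),\qquad\|\nabla\Phi(b)\|_\infty\le C\Gamma,\qquad0\le\Phi(b)\le C\Gamma\|b-b^\circ\|_1 .
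\]
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem1}.}
Write $1/w=P_1+P_2$, where $P_1=1/(\eta y)$, $P_2=\gamma y^{-\delta}$, and $y=|z|+\rho$.
For $z\ne0$,
\[
|w'(z)|=\frac{P_1+\delta P_2}{y(P_1+P_2)^2}\le\frac1{yP_1}=\eta ,
\]
which proves the first claim.
The map $\phi'$ is an increasing bijection of $\mathbb R$.
Let $z(\theta)$ be its inverse, and let $\phi^*$ be the convex conjugate of $\phi$.
Then $(\phi^*)''(\theta)=w(z(\theta))$.
The logarithm of this function has derivative $w'(z(\theta))$, so it is $\eta$-Lipschitz.
For scalars $z$ and $g$, with $\theta=\phi'(z)$, Taylor's formula gives
\[
\sup_{z'}\{(g+\theta)(z'-z)-\phi(z')+\phi(z)\}
=\phi^*(\theta+g)-\phi^*(\theta)-g(\phi^*)'(\theta)\le\tfrac12w(z)g^2\exp(\eta|g|).
\]
Summing over the coordinates, for both $g$ and $-g$, proves the second claim.
The remaining claims follow from $w(z)\le\eta(|z|+\rho)$, from $\phi(z)\le|z\phi'(z)|$, and from
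\[
|\phi'(z)|\le\eta^{-1}\log(1+2Mnp)+\gamma(2M+1)/(1-\delta)\qquad\text{for }|z|\le2M .
\]
\done

\subsection{The tracking inequality}

\begin{lemma}\label{lem2}
Suppose that Assumption \ref{as1} holds, $\lambda\ge a_n$, and $s\lambda\log n\to0$.
Run TAME for $k$ steps on $I=[t_0,t_1]=[i_0/n,(i_0+k)/n]$, from an $\FF_{t_0}$-measurable center $b^\circ\in\BB$, and put $u_t=\hat\beta_t-\beta_t$.
There are constants $c_0\le1$ and $C_0$, depending only on $M$ and $\delta$, such that for large $n$, all $0<\eta\le c_0\lambda$, and all $\gamma\ge0$,
\[
\frac nk\,\E\int_I(|u_t|_t^2+\lambda\|u_t\|_1)\,dt
\le C_0\left\{s\lambda^{2-\delta}+\frac s{\sqrt n}+\sup_{t\in I}\E Q(\beta_t)+\frac\Gamma k\,\E\|\beta_{t_1}-b^\circ\|_1+\frac{\Gamma s}n\right\}.
\]
The same holds with expectations conditional on $\FF_{t'}$, for any $t'\le t_0$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem2}.}
The conditional version has the same proof, so we take $i_0=0$ and use unconditional expectations.
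Write $\beta_{(i)}=\beta_{i/n}$ and $\Delta_i\beta=\beta_{(i)}-\beta_{(i-1)}$, and define
\begin{equation}\label{edf}
\eps_i=\sqrt n\int_i\nu_t\,dW_t,\qquad d_i=\sqrt n\int_iu_t^\top dX_t,\qquad f_i=x_i^\top\beta_{(i)}-\sqrt n\int_i\beta_t^\top dX_t .
\end{equation}
Then $x_i^\top b_{i-1}-y_i=d_i-\eps_i$ and $x_i^\top(b_{i-1}-\beta_{(i)})=d_i-f_i$.
Since $\|u_t\|_1\le2Ms$, each of $x_{ij}$, $\eps_i$, and $d_i/s$ is the sum of a drift term of size at most $C/\sqrt n$ and a continuous martingale increment with quadratic variation at most $C$.
Hence they are sub-Gaussian with scale $C$, given $\FF_{(i-1)/n}$.

\emph{Step 1: Reduction to a linear loss.}
We use $d_i(d_i-f_i)\ge(d_i^2-f_i^2)/2$ and $\mathrm{sign}(b)^\top(b-\beta)\ge\|b\|_1-\|\beta\|_1$ in the definition of $g_i$.
This gives
\begin{equation}\label{lin}
\tfrac12d_i^2+\lambda(\|b_{i-1}\|_1-\|\beta_{(i)}\|_1)\le T_i+\eps_ix_i^\top(b_{i-1}-\beta_{(i-1)})+\tfrac12f_i^2,
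\end{equation}
where
\[
T_i=g_i^\top(b_{i-1}-\beta_{(i)})-\eps_ix_i^\top\Delta_i\beta .
\]
The martingale parts of $\eps_i$ and $x_i$ are orthogonal, so $\|\E_{i-1}\eps_ix_i\|_\infty\le C/\sqrt n$.
Thus the middle term on the right of \eqref{lin} has expectation at most $Cs/\sqrt n$.
By It\^o's product formula,
\[
f_i=\sqrt n\int_i(X_t-X_{(i-1)/n})^\top d\beta_t+\sqrt n\sum_j\int_id[X_j,\beta_j]_t .
\]
On this interval, $\E\|X_t-X_{(i-1)/n}\|_\infty^2\le CL/n$.
Also, $v^\top\Sigma_{\beta,t}v+(v^\top\mu_{\beta,t})^2\le Cs^2\|v\|_\infty^2$ for every $v$, and $|d[X_j,\beta_j]_t|\le C\Sigma_{\beta,jjt}^{1/2}\,dt$.
Therefore
\[
\E f_i^2\le Cs^2L/n\le Cs\lambda^{2-\delta},
\]
where the last inequality uses $s\lambda\le1$ and $L/n\le\lambda^{3-\delta}$.

\emph{Step 2: Telescoping.}
Since $\beta_{(i)}\in\BB$, the first-order condition in \eqref{tame} gives
\[
g_i^\top(b_i-\beta_{(i)})\le D(\beta_{(i)},b_{i-1})-D(\beta_{(i)},b_i)-D(b_i,b_{i-1}).
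\]
We apply Lemma \ref{lem1} to $g_i^\top(b_{i-1}-b_i)$ and to $\eps_ix_i^\top\Delta_i\beta$, and obtain
\begin{equation}\label{Ti}
T_i\le D(\beta_{(i)},b_{i-1})-D(\beta_{(i)},b_i)+D(\beta_{(i)},\beta_{(i-1)})+V(b_{i-1},g_i)+V(\beta_{(i-1)},\eps_ix_i).
\end{equation}
Note that $D(\beta_{(0)},b^\circ)=\Phi(\beta_{(0)})\ge0$ and
\[
D(\beta_{(i)},b_{i-1})=D(\beta_{(i-1)},b_{i-1})+\Phi(\beta_{(i)})-\Phi(\beta_{(i-1)})-\nabla\Phi(b_{i-1})^\top\Delta_i\beta .
\]
Hence the $D$ terms in \eqref{Ti}, summed over $i\le k$, total at most
\[
2\Phi(\beta_{t_1})-\sum_{i=1}^k\{\nabla\Phi(b_{i-1})+\nabla\Phi(\beta_{(i-1)})\}^\top\Delta_i\beta .
\]
The vector in braces is bounded and $\FF_{(i-1)/n}$-measurable, so the martingale part of $\Delta_i\beta$ contributes nothing to the expectation.
By Lemma \ref{lem1}, that expectation is at most $C\Gamma(\E\|\beta_{t_1}-b^\circ\|_1+sk/n)$.

\emph{Step 3: The variance terms.}
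Fix $i$ and $j$.
With conditional probability at least $1-n^{-4}$, the variables $|x_{ij}|$, $|\eps_i|$, and $|d_i|/s$ are at most $C\sqrt{\log n}$.
On this event, $\exp(\eta|g_{ij}|)\le2$ for large $n$, because $\eta s\log n\to0$, and
\[
g_{ij}^2\le Cd_i^2\log n+3x_{ij}^2\eps_i^2+3 .
\]
Since $g_{ij}/s$ is conditionally sub-exponential with scale $C$, the Cauchy--Schwarz inequality shows that the complement contributes at most $Cs^2n^{-2}\le C$ to $\E_{i-1}[g_{ij}^2\exp(\eta|g_{ij}|)]$.
It follows that
\[
\E_{i-1}V(b_{i-1},g_i)\le CQ(b_{i-1})(1+\log n\;\E_{i-1}d_i^2),\qquad
\E_{i-1}V(\beta_{(i-1)},\eps_ix_i)\le CQ(\beta_{(i-1)}).
\]
By Lemma \ref{lem1}, $Q(b_{i-1})\log n\le3M\eta s\log n\to0$, and $Q(b_{i-1})\le Q(\beta_t)+\eta\|u_t\|_1$ on the $i$th interval.
Thus, for large $n$, the two $V$ terms have total expectation at most
\[
\tfrac14\E d_i^2+C\sup_{t\in I}\E Q(\beta_t)+C\eta\,n\,\E\int_i\|u_t\|_1dt .
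\]

\emph{Step 4: Conclusion.}
The It\^o isometry gives
\[
\tfrac14\E d_i^2\ge\tfrac n8\,\E\int_i|u_t|_t^2dt-Cs^2/n .
\]
By \eqref{incr}, and \eqref{cone} with $\alpha=1/(16M)$,
\[
\lambda\,\E(\|b_{i-1}\|_1-\|\beta_{(i)}\|_1)\ge n\,\E\int_i\left(\lambda\|u_t\|_1-\tfrac1{16}|u_t|_t^2\right)dt-Cs(\lambda^{2-\delta}+1/n).
\]
We take expectations in \eqref{lin}, insert these bounds, and average over $i$.
Choosing $c_0$ so that the factor $C\eta$ from Step 3 is at most $\lambda/2$ completes the proof.
\done

\medskip
From now on, $c_*=\min\{c_0,1/(4C_0)\}$.

\subsection{Upper bounds in Theorems \ref{thm1} and \ref{thm2}}

\noindent\textbf{Proof of the upper bound in \eqref{res1}.}
Here $\lambda=\kappa_n\ge a_n$ and $L/n=\lambda^{4-\delta}$.
Hence
\[
h=k/n\le C\lambda^{2-\delta},\qquad\Gamma/k\le\eta,\qquad\Gamma/n+n^{-1/2}\le C\lambda^{2-\delta}.
\]
Let $\varrho_l=\E\|\bar b_l-\beta_{lh}\|_1$.
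For $t$ in the $l$th block $I_l$, \eqref{incr} gives $\E\|\beta_t-\bar b_{l-1}\|_1\le\varrho_{l-1}+Cs\lambda^{1-\delta}$.
Lemmas \ref{lem1} and \ref{lem2} then yield
\begin{equation}\label{block}
\frac1h\,\E\int_{I_l}(|u_t|_t^2+\lambda\|u_t\|_1)\,dt\le2C_0\eta\varrho_{l-1}+Cs\lambda^{2-\delta}\le\frac\lambda2\varrho_{l-1}+Cs\lambda^{2-\delta}.
\end{equation}
By Jensen's inequality and \eqref{incr}, $\varrho_l\le\varrho_{l-1}/2+Cs\lambda^{1-\delta}$.
Since $\varrho_0\le Ms$, we have $\varrho_l\le Cs\lambda^{1-\delta}$ for all $l\ge\log_2n$.

Now fix $t\in(0,1)$ and let $l=\lfloor t/h\rfloor$.
Because $h\log n\to0$, we have $l-1\ge\log_2n$ for large $n$, and the right side of \eqref{block} is at most $Cs\lambda^{2-\delta}$.
Another application of Jensen's inequality and \eqref{incr} gives
\[
\E\|\bar b_l-\beta_t\|_2^2+\lambda\,\E\|\bar b_l-\beta_t\|_1\le Cs\lambda^{2-\delta}.
\]
\done

\medskip
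\noindent\textbf{Proof of \eqref{res1u}.}
We use the majority argument of \citet{ny}.
Constants in this proof may depend on $A$.
Group the blocks into consecutive runs of $\lceil\log_2n\rceil$ blocks, and apply restarted TAME afresh, from $0$, on each run.
By the conditional form of the preceding proof and Markov's inequality, each run \emph{succeeds} with conditional probability at least $3/4$ given the past.
Here success means that its last average is within $Cs\kappa_n^{1-\delta}$, in $\ell_1$, of the coefficient at the end of the run.
Let $N_0=\lceil8(A+2)L\rceil$.
By the Azuma--Hoeffding inequality, with probability at least $1-n\exp(-N_0/8)$, more than half of any $N_0$ consecutive runs succeed.

Let $H$ be the total length of $N_0+1$ runs.
Then $H\le CL^2\kappa_n^{2-\delta}\to0$, since $L\le n^{1/8}$.
A continuous $\mathbb R^p$-valued martingale $Z$ with $Z_0=0$ and $\sum_j[Z_j,Z_j]\le v$ satisfies $P(\sup\|Z\|_2\ge x)\le C\exp(-cx^2/v)$, with absolute constants \citep{ks}.
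We apply this on the intervals $[lH,(l+2)H]\cap[0,1]$.
With probability at least $1-p^{-A}/2$, it gives $\|\beta_t-\beta_{t'}\|_2^2\le CsHL$ whenever $|t-t'|\le H$.
Then \eqref{split}, at the level $(HL)^{1/(2-\delta)}$, gives
\[
\|\beta_t-\beta_{t'}\|_1\le Cs(HL)^{(1-\delta)/(2-\delta)}\le CL^{3/2}s\kappa_n^{1-\delta}.
\]

For each $t$, take $N_0$ consecutive runs that end within distance $H$ of $t$.
Let $\beta^\dagger_t$ be the center of a smallest $\ell_1$-ball containing more than half of their outputs.
On the two events above, a ball of radius $CL^{3/2}s\kappa_n^{1-\delta}$ around $\beta_t$ also contains more than half of them.
The two balls intersect, and \eqref{res1u} follows.
\done

\medskip
\noindent\textbf{Proof of the upper bound in \eqref{res2}.}
Apply Lemma \ref{lem2} with $k=n$.
We have $w(z)\le2\eta\rho$ if $|z|\le\rho$, and $w(z)\le2|z|^\delta/\gamma$ otherwise.
Hence $Q(\beta_t)\le2/n+2s/\sqrt n$.
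The two terms containing $\Gamma$ are at most
\[
\frac{C\Gamma s}n\le Cs\left(\frac L{na_n}+\frac1{\sqrt n}\right)=Cs\,(a_n^{2-\delta}+n^{-1/2}).
\]
This bounds the prediction risk, and $\|u_t\|_2^2\le M|u_t|_t^2$ bounds the $\ell_2$ risk.
\done

\subsection{Upper bound in Theorem \ref{thm3}}

We first show that small coordinates oscillate little on average.

\begin{lemma}\label{lem3}
Let $O_j(t;h)=\sup_{t-h\le t'\le t}|\beta_{jt'}-\beta_{jt}|$.
Under Assumption \ref{as1}, for all $h\in(0,1)$ and $A>0$,
\[
\E\int_h^1\sum_j\min\{O_j(t;h),A\}^2\,\ind\{|\beta_{j,t-h}|\le A\}\,dt\le CshA .
\]
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem3}.}
Take $G\in C^2(\mathbb R)$ with $G(0)=G'(0)=0$ and $\ind_{[-2A,2A]}\le G''\le\ind_{[-3A,3A]}$.
Then $|G'|\le3A$ and $0\le G(z)\le3A|z|$.
It\^o's formula for $\sum_jG(\beta_{jt})$ gives
\begin{equation}\label{occ}
\E\int_0^1\sum_j\ind\{|\beta_{jt}|\le2A\}\Sigma_{\beta,jjt}\,dt\le6A\,\E\left(\|\beta_1\|_1+\int_0^1\|\mu_{\beta,t}\|_1dt\right)\le12MsA .
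\end{equation}
Fix $j$ and $t$ with $|\beta_{j,t-h}|\le A$.
Stop $\beta_j$ when it has moved by $A$ from $\beta_{j,t-h}$, and let $S\le A$ be the largest displacement of the stopped process on $[t-h,t]$.
Then $\min\{O_j(t;h),A\}\le2S$.

Until it is stopped, $\beta_j$ stays in $[-2A,2A]$.
Hence $S\le S_1+S_2$, where $S_1=\int_{t-h}^t|\mu_{\beta,jt'}|\,dt'$, and $S_2$ is the maximum modulus on $[t-h,t]$ of the integral, started at $t-h$, of $\ind\{|\beta_j|\le2A\}$ against the martingale part of $\beta_j$.
Considering which of $S_1$ and $S_2$ is larger gives $S^2\le2AS_1+4S_2^2$.
We apply Doob's inequality to $S_2$, sum over $j$, integrate over $t$, and use \eqref{occ}.
\done

\medskip
\noindent\textbf{Proof of the upper bound in \eqref{res3}.}
The times $t<t_*$ contribute at most $3Msa_n^{1-\delta}$.
Below, $\int\cdot\,dt$ without limits is over $[t_*,1]$.
For such $t$ and $k\in\GG$, the window defining $U_{jk}(t)$ lies in $[t-2k/n,t]$ and contains only indices $i>k_0$.
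Let $\mathrm{av}_{k,t}$ denote the average over these indices.
Write $O_{jk}=O_j(t;2k/n)$ and $k_-=\min\GG$.
By Theorem \ref{thm2}, the error $u_t$ of TAME satisfies
\begin{equation}\label{pilot}
\E\int_0^1|u_t|_t^2dt\le n^{-1/2+o(1)} .
\end{equation}

\emph{Step 1: The local averages.}
With the notation \eqref{edf}, let $\psi_i=\hat\Omega_i^\top x_i$ and $\zeta_i=\psi_id_i-n\int_i\hat\Omega_i^\top\Sigma_tu_t\,dt$.
Then
\begin{equation}\label{decomp}
z_i-n\int_i\beta_t\,dt=\psi_i\eps_i-\zeta_i-n\int_i(\hat\Omega_i-\Omega_t)^\top\Sigma_tu_t\,dt .
\end{equation}
The matrix $\hat\Omega_i$ is $\FF_{(i-1)/n}$-measurable, and its columns have $\ell_1$ norm at most $M$.
So each $\psi_{ij}$ is conditionally sub-Gaussian with scale $C$.
Only the drift of $X$ contributes to the conditional means of the first two terms in \eqref{decomp}, and therefore
\[
\|\E_{i-1}\psi_i\eps_i\|_\infty\le C/\sqrt n,\qquad\|\E_{i-1}\zeta_i\|_\infty\le Cs/\sqrt n .
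\]
Also, $\E_{i-1}x_ix_i^\top=\Sigma_{(i-1)/n}+O(n^{-1/2})$ entrywise.
We use Bernstein's inequality for conditionally sub-exponential martingale differences, the exponential inequality for continuous martingales, and a union bound.
For large $C_1$, they give an event $\mathcal E$ of probability at least $1-1/n$ on which the following hold for all $i>k_0$, $j$, $k\in\GG$, and $t\ge t_*$:
\begin{itemize}
\item[(i)] $|\mathrm{av}_{k,t}\,\psi_{ij}\eps_i|\le C_1\theta_k$;
\item[(ii)] the entries of $\hat\Sigma_i-\Sigma_{t'}$ are at most $\tau/M$ in absolute value, for all $t'$ in the $i$th interval;
\item[(iii)] $O_{jk}\le C(La_n^{1-\delta})^{1/2}$.
\end{itemize}

Let $\hat\omega$ and $\omega$ be corresponding columns of $\hat\Omega_i$ and $\Omega_{t'}$, with $t'$ as in (ii), and let $v=\hat\omega-\omega$.
On $\mathcal E$, the vector $\omega$ is feasible in Step 2 of Algorithm \ref{alg}.
Hence $\|\hat\omega\|_1\le\|\omega\|_1$ and $\|\Sigma_{t'}v\|_\infty\le2\tau$, so that $|v|_{t'}^2\le2\tau\|v\|_1$.
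Applying \eqref{cone} with $(\omega,q,s_\omega,2\tau)$ in place of $(\beta,\delta,s,\lambda)$, and with $\alpha=1/(2M)$, we obtain
\begin{equation}\label{clime}
|v|_{t'}^2\le Cs_\omega\tau^{2-q}=:\iota_n^2 .
\end{equation}
Define
\[
\Lambda_t=\sum_{k\in\GG}\left\{\|\mathrm{av}_{k,t}\,\zeta_i\|_\infty+\iota_n\frac nk\int_{t-2k/n}^t|u_{t'}|_{t'}\,dt'\right\}.
\]
By \eqref{decomp}, \eqref{clime}, and the Cauchy--Schwarz inequality, on $\mathcal E$,
\begin{equation}\label{local}
|U_{jk}(t)-\beta_{jt}|\le|\mathrm{av}_{k,t}\,\psi_{ij}\eps_i|+\Lambda_t+O_{jk}\le C_1\theta_k+\Lambda_t+O_{jk}.
\end{equation}

We now bound $\Lambda_t$.
Truncating $\|\psi_i\|_\infty$ at $C\sqrt L$ and using the It\^o isometry gives
\[
\E\|\zeta_i\|_\infty^2\le CL\left(n\,\E\int_i|u_t|_t^2dt+s^2/n\right).
\]
Martingale differences $\chi_i$ in $\mathbb R^p$ satisfy $\E\|\sum\chi_i\|_r^2\le(r-1)\sum\E\|\chi_i\|_r^2$ for $r\ge2$ \citep{pinelis}.
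With $r=L$, this gives $\E\|\sum\chi_i\|_\infty^2\le CL\sum\E\|\chi_i\|_\infty^2$.
We apply it to $\zeta_i-\E_{i-1}\zeta_i$.
Since $k\ge\sqrt n$, \eqref{pilot} yields $\E\int\|\mathrm{av}_{k,t}\,\zeta_i\|_\infty dt\le n^{-1/2+o(1)}$.
Using \eqref{pilot} for the other term in $\Lambda_t$ as well, we get
\[
\E\int\Lambda_t\,dt\le n^{-1/2+q/8+o(1)} .
\]
The condition on $q$ says that $1/2-q/8>1/(3-\delta)$.
Hence we can fix a small $c_1>0$ such that, for large $n$,
\begin{equation}\label{Lam}
\E\int\Lambda_t\,dt\le n^{-c_1}a_n ,
\end{equation}
and such that $\theta_{k_-}$ and the bound in (iii) are at most $n^{-c_1}$.
Put $\mathcal E_t=\mathcal E\cap\{\Lambda_t\le n^{-c_1}\}$.
Then $\int P(\mathcal E_t^c)\,dt\le2a_n$.
The final $\ell_1$ error is always at most $2Mm$, so $\mathcal E_t^c$ contributes at most $Csa_n^{1-\delta}$.
We work on $\mathcal E_t$ from now on.

\emph{Step 2: The selected window.}
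Call $k\in\GG$ good for $j$ if $\max(\Lambda_t,O_{jk})\le\theta_k$.
The good values form an initial segment of $\GG$.
By \eqref{local}, a good $k$ passes the test in Step 3 of Algorithm \ref{alg}, and consequently $|\check\beta_{jt}-\beta_{jt}|\le C\theta_k$.
If $k$ is the largest good value, then either $k=\max\GG$ and $\theta_k\le2a_n$, or $2k\in\GG$ is not good.
If no value is good, we use the bound
\begin{equation}\label{crude}
|\check\beta_{jt}-\beta_{jt}|\le C\theta_{k_-}+\Lambda_t+O_{jk_-}\le Cn^{-c_1},
\end{equation}
which holds for every $j$.
In all cases,
\[
|\check\beta_{jt}-\beta_{jt}|\le C(a_n+\Lambda_t+\pi_{jt}),\qquad
\pi_{jt}=\sum_{k\in\GG}\theta_k\ind\{O_{jk}>\theta_k\}+\frac{O_{jk_-}^2}{\theta_{k_-}} .
\]

\emph{Step 3: Summing over the coordinates.}
By Lemma \ref{lem3} with $A=2M$, the last term of $\pi_{jt}$ contributes at most $Csn^{-1/4}$ to $\E\int\sum_j\pi_{jt}\,dt$.
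Fix $k\in\GG$ and write $\theta=\theta_k\ge a_n$.
For $A\ge\theta$, Lemma \ref{lem3} and Chebyshev's inequality give
\begin{equation}\label{count1}
\E\int\theta\,\#\{j:O_{jk}>\theta,\ |\beta_{j,t-2k/n}|\le A\}\,dt\le\frac{CsAL}{n\theta^3}.
\end{equation}
At most $sA^{-\delta}$ coordinates exceed $A$ in absolute value.
The choice $A=(n\theta^4/L)^{1/(1+\delta)}$ satisfies $A\ge\theta$, and it gives
\begin{equation}\label{count2}
\E\int\theta\,\#\{j:O_{jk}>\theta\}\,dt\le Cs\,(L/n)^{\delta/(1+\delta)}\,\theta^{(1-3\delta)/(1+\delta)} .
\end{equation}
The $\theta_k$ form a geometric sequence.
Hence the sum of \eqref{count2} over $\GG$ is at most $Csa_n^{1-\delta}$ if $\delta>1/3$, and at most $Csa_n^{1-\delta}\log n$ if $\delta=1/3$.

Now let $\delta<1/3$, and note that $A_0=n^{-o(1)}$.
By \eqref{crude} and (iii), a coordinate that is not refitted satisfies $|\beta_{j,t-2k/n}|\le2A_0$ for all $k\in\GG$.
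For these coordinates, we use \eqref{count2} when $\theta\le(A_0^{1+\delta}L/n)^{1/4}$, and \eqref{count1} with $A=2A_0$ otherwise.
Both sums are geometric, and both are at most
\[
CsA_0^{(1-3\delta)/4}(L/n)^{1/4}=Csn^{-1/4}.
\]

\emph{Step 4: The refitted coordinates, for $\delta<1/3$.}
Put $A_k=(\sqrt n/k)^{3/2}\le1$ for $k\in\GG$.
Suppose that $j$ is refitted with window $k$.
Then $|\check\beta_{jt}|\ge A_k$, and either $|\check\beta_{jt}|\le3A_k$, or $k=k_-$ and $A_k\ge1/3$.
In both cases $A_k\ge A_0/3$.
By \eqref{crude} and (iii), $O_{jk}\le A_k$, and $j$ belongs to
\[
S_k(t)=\{j:A_k/2\le|\beta_{j,t-2k/n}|\le4MA_k\}.
\]
This set has at most $2sA_k^{-\delta}$ elements and is determined before the window begins.
Conditioning on it gives
\[
\E\sum_{j\in S_k(t)}|\mathrm{av}_{k,t}\,\psi_{ij}\eps_i|\le CsA_k^{-\delta}k^{-1/2}=Csn^{-1/4}A_k^{1/3-\delta}.
\]
By the Cauchy--Schwarz inequality and Lemma \ref{lem3},
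\[
\E\int\sum_{j\in S_k(t)}\min(O_{jk},A_k)\,dt\le C\left(sA_k^{-\delta}\cdot sA_k\frac kn\right)^{1/2}=Csn^{-1/4}A_k^{(1/3-\delta)/2}.
\]
Both bounds sum over $k\in\GG$ to at most $Csn^{-1/4}$.
By the first inequality in \eqref{local}, they control the errors of the refitted coordinates, apart from $\Lambda_t$.

\emph{Step 5: Thresholding.}
Let $\beta'$ be the vector that enters Step 5 of Algorithm \ref{alg} at time $t$.
Steps 2--4 show that, on $\mathcal E_t$,
\[
|\beta'_j-\beta_{jt}|\le C(a_n+\Lambda_t)+\pi'_{jt}\qquad\text{for all }j,
\]
where $\pi'_{jt}\ge0$, and $\E\int\ind_{\mathcal E_t}\sum_j\pi'_{jt}\,dt$ satisfies the upper bound claimed in Theorem \ref{thm3}.
Let $S'$ and $S$ index the $m$ largest entries of $\beta'$ and $\beta_t$ in absolute value.
The entries of $\beta_t$ outside $S$ are at most $a_n$ in absolute value, so their $\ell_1$ norm is at most $sa_n^{1-\delta}$.
Since $\sum_S|\beta'_j|\le\sum_{S'}|\beta'_j|$ and clipping does not increase the error,
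\begin{align*}
\|\tilde\beta_t-\beta_t\|_1&\le2\sum_{j\in S'}|\beta'_j-\beta_{jt}|+\sum_{j\in S}|\beta'_j-\beta_{jt}|+sa_n^{1-\delta}\\
&\le Cm(a_n+\Lambda_t)+3\sum_j\pi'_{jt}+sa_n^{1-\delta}.
\end{align*}
Finally, \eqref{Lam} and $ma_n\le2sa_n^{1-\delta}$ give the result.
\done

\subsection{Lower bounds in Theorems \ref{thm1}--\ref{thm3}}

In a model from $\PP_0$, let $P_\beta$ be the law of the data given the path $\beta$.
If the whole path of $B$ is also given, the $y_i$ are independent and normal, with means $\sqrt n\int_i\beta_t^\top dB_t$ and variance $1$.
By the data processing inequality and the It\^o isometry, the Kullback--Leibler divergence satisfies
\begin{equation}\label{KL}
\mathrm{KL}(P_\beta,P_{\beta'})\le\frac n2\int_0^1\|\beta_t-\beta'_t\|_2^2\,dt .
\end{equation}

\begin{lemma}\label{lem4}
In the construction \eqref{pieces} with $N\ge16$, every estimator satisfies, for all $t$ and $r\in\{1,2\}$,
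\[
\E\|\hat\beta_t-\beta_t\|_r^r\ge\frac18\sum_l\E\left[|\xi_l(t)|^r\,\ind\left\{n\int_0^1\xi_l^2\le\tfrac14\log N\right\}\right].
\]
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem4}.}
Condition on all the pieces and on all labels except $J_l$.
Suppose that $\xi_l(t)\ne0$ and that the indicator equals $1$.
By \eqref{KL}, the $N$ possible laws of the data have pairwise divergences at most $\frac14\log N$.
By Fano's inequality, any guess of $J_l$ is wrong with probability at least
\[
1-\frac{\frac14\log N+\log2}{\log N}\ge\frac12 .
\]
Take as the guess the coordinate in the group of $l$ at which $|\hat\beta_{jt}|$ is largest.
When this guess is wrong, some coordinate in the group has error at least $|\xi_l(t)|/2$.
The conditional risk within the group is therefore at least $|\xi_l(t)|^r/8$.
Pieces that are nonzero at time $t$ belong to different groups, so these bounds add.
\done

\medskip
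In both applications below, $a$ is at least a constant multiple of $a_n$, and $s\le1/a_n$.
Hence the number of groups is $O(n^{(1+\delta)/(3-\delta)})$.
Since $p\ge n$, for large $n$,
\begin{equation}\label{logN}
\log N\ge\frac{1-\delta}{3-\delta}\,L .
\end{equation}

\noindent\textbf{Proof of the lower bound in \eqref{res1}.}
Use Example \ref{ex2} with $a=c_2\kappa_n$.
For a piece $\xi$ in batch $v$, consider the event that $|\xi(t)|\ge a$ and $\xi(t+va^2)=0$.
By Brownian scaling, its probability is a positive absolute constant.
On this event, the piece vanishes outside $[t-Ka^2,t+Ka^2]$, so
\[
n\int_0^1\xi^2\le8nKa^4\le8c_2^{4-\delta}L .
\]
By \eqref{logN}, this is at most $\frac14\log N$ if $c_2$ is small.
Lemma \ref{lem4} then gives a risk of at least $csKa^r\ge cs\kappa_n^{r-\delta}$.
\done

\medskip
\noindent\textbf{Proof of the lower bounds in \eqref{res2} and \eqref{res3}.}
It suffices to show that, for $r\in\{1,2\}$,
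\[
\bar R_r(\PP_0)\ge csa_n^{r-\delta}\qquad\text{and}\qquad\bar R_r(\PP_0)\ge csn^{-r/4}.
\]

For the first bound, use Example \ref{ex3} with $a=c_2a_n$.
Every piece satisfies $\int|\xi|^r\ge Ka^{r+1}$ and
\[
n\int\xi^2\le2nKa^3\le2c_2^{3-\delta}L\le\tfrac14\log N ,
\]
if $c_2$ is small.
Since $Ka\to0$, each of the $sK$ groups carries at least $1/(8Ka)$ pieces for large $n$.
Integrating Lemma \ref{lem4} over $t$ gives a risk of at least $sKa^r/64\ge csa_n^{r-\delta}$.

For the second bound, use Example \ref{ex1}.
Divide $[0,1]$ into intervals of length $h=1/\lceil\sqrt n\rceil$.
Fix one such interval $I$ and a coordinate $j\le s$.
On $I$, we can represent $W^\beta_j$ as $\ell+\varsigma Z$.
Here $\ell$ is the linear interpolation of its endpoint values, $Z$ is a Brownian bridge, and $\varsigma$ is a uniform random sign.
The variables $Z$ and $\varsigma$ are independent of each other and of the rest of the model.

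Condition on $Z$, on $\ell$, and on the rest of the coefficient path.
The two values of $\varsigma$ give paths that differ only in coordinate $j$ on $I$, where the difference is $2\cos\ell_t\sin Z_t$.
On the event $\{\sup_I|Z|\le\sqrt h/2\}$, \eqref{KL} bounds their divergence by $nh^2/2\le1/2$.
By Pinsker's inequality, any guess of $\varsigma$ is then wrong with probability at least $1/4$.
Guessing the sign whose path is closer to $\hat\beta_{jt}$ at time $t$, we obtain
\[
\E|\hat\beta_{jt}-\beta_{jt}|^r\ge\frac14\,\E|\cos\ell_t|^r\;\E\left[|\sin Z_t|^r\,\ind\left\{\sup_I|Z|\le\sqrt h/2\right\}\right],\qquad t\in I .
\]
Since $\ell_t$ is a centered normal variable, $\E|\cos\ell_t|^r\ge\E\cos^2\ell_t\ge1/2$.
On the event, $|\sin Z_t|\ge|Z_t|/2$.
By Brownian scaling, the integral of the right side over $I$ is at least $ch^{1+r/2}$.
Summing over the $1/h$ intervals and the $s$ coordinates gives a risk of at least $csh^{r/2}\ge csn^{-r/4}$.
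\done

\end{document}
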